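# Hill Climbing for Instantaneous Structural Hawkes Processes Can Reverse Every Edge, and Deciding Its Consistency Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao et al. (2023) showed that the instantaneous causal graph of a structural Hawkes process (SHP) is identifiable, and proposed to learn it by hill climbing on a penalized likelihood. We show that their identifiability theorem cannot be strengthened to a consistency theorem for this search. We study the purely instantaneous model, correctly specified and fully observed, with steepest ascent from the empty graph, a BIC-type penalty, and a sample size tending to infinity. First, on faithful trees with as few as four event types, the search returns the true graph with every edge reversed. We give examples for both large and small counts. Second, it is PSPACE-hard, under Turing reductions, to tell from the true parameters which of two outcomes occurs at all sufficiently large bin widths: exact recovery, or reversal of at least 99% of the true edges. In all these models the true graph maximizes the score and is computable in polynomial time from the means and covariances.

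## 1 Introduction

Event logs are often recorded so coarsely that a cause and its effect fall in the same time bin. Temporal order then says nothing about their direction. Structural Hawkes processes [Qiao et al., 2023] model such instantaneous effects by Poisson branching along a directed acyclic graph (DAG). That work proves that the DAG is identifiable. It learns the DAG by starting from the empty graph and repeatedly making the best edge addition, deletion or reversal. The search does well in its experiments, but no theorem connects it to the identifiability result.

Consider four event types with $r_1\to w\leftarrow r_2$ and $w\to u$. Conditional independences alone determine all three directions. However, $w$ has two bursty inputs and can be more overdispersed than $u$. The Poisson likelihood then prefers $u\to w$ as its first edge. Once $u$ predicts $w$, the true causes are less useful to $w$, so the search adds $w\to r_1$ and $w\to r_2$ and stops. More data do not help.

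This example raises two questions. 1) How badly can the search fail when its model is correct? 2) Is there a checkable condition on the parameters that describes exactly when it succeeds?

We answer both for the instantaneous model in the large-sample limit. Every edge can be reversed. And unless P = PSPACE, no polynomial-time condition separates exact recovery from almost total reversal at large bin widths. For the second answer, we construct models on which the search performs an arbitrary local Max-Cut computation. One bit of the result decides whether it repairs all its earlier mistakes or keeps almost all of them.

Section 2 reviews related work. Section 3 describes the model, the search and its score. Section 4 states the results. Full proofs are in the supplementary material.

## 2 Related Work

This work relates to two topics: causal models for counts and local search over causal structures.

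**Causal models for counts.** Park and Raskutti [2015] identify Poisson DAGs through overdispersion. Qiao et al. [2023] treat Poisson offspring, while Qiao et al. [2024] and Gao et al. [2026] study related thinning models. Mishra and Mitra [2026] use a greedy reversal search for another identifiable family and note that it may stop early. These identifiability theorems concern what the distribution determines. Our Proposition 1 is of that kind and is included only as a benchmark.

**Local search over causal structures.** Greedy equivalence search is consistent under faithfulness for suitable score-equivalent criteria [Chickering, 2002], but the SHP score is not score equivalent. Local optima in structure learning are well documented [Nielsen et al., 2003; Zhou and Chang, 2023]. Large-sample learning is NP-hard for general distributions [Chickering et al., 2004], and searching large neighborhoods is W[1]-hard for general scores [Ordyniak and Szeider, 2013].

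Closest to our setting, Chang and Kim [2025] study hill climbing over orderings for identifiable Gaussian models. They exclude strict local optima for one neighborhood under variance conditions, and observe them for other neighborhoods in simulations. The first wrong step in our example is a count analogue of variance sorting [Reisach et al., 2021].

We reduce from the reachable local optimum problem for Max-Cut [Papadimitriou et al., 1990; Schäffer and Yannakakis, 1991]. The idea that an algorithm's behavior can be PSPACE-hard on an easy problem is familiar from the simplex method [Fearnley and Savani, 2015]. We know of no earlier hardness result for deciding whether a causal discovery algorithm is consistent.

## 3 Structural Hawkes Processes

### 3.1 The Instantaneous Model

**Definition 1.** A *model* consists of baselines $\mu_v>0$ and strengths $\alpha_{uv}\ge0$ whose support is a DAG $\mathcal G$. At bin width $\Delta$, the count vector $X$ factorizes over $\mathcal G$ with
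$$X_v\mid X_{\mathrm{Pa}(v)}\sim \mathrm{Pois}\Big(\Delta\mu_v+\sum_u\alpha_{uv}X_u\Big).$$
The data are $K$ independent copies of $X$.

This is Definition 4 of Qiao et al. [2023], with baselines proportional to the bin width. We have $\mathbb EX=\Delta m$ and $\mathrm{Cov}(X)=\Delta C$, where
$$m=\mu+\alpha^\top m,\qquad C=(I-\alpha)^{-\top}\mathrm{diag}(m)(I-\alpha)^{-1}.\tag{1}$$
Thus $C$ is the covariance of a linear system with uncorrelated innovations $e_v$ of variance $m_v$. All variances, covariances and least-squares fits below are computed from $C$.

### 3.2 Learning by Hill Climbing

For a candidate parent set $A$ of $v$, put $\lambda_k=\nu+\beta^\top X_{A,k}$ and
$$\hat\ell_v(A)=\max_{\nu\ge0,\ \beta\ge0}\ \sum_{k=1}^K\big(X_{v,k}\log\lambda_k-\lambda_k\big).$$
A DAG $H$ with $|H|$ edges has score $\sum_v\hat\ell_v(\mathrm{Pa}_H(v))-\rho_K|H|$. Throughout, $\rho_K\to\infty$ and $\rho_K/K\to0$, as for BIC.

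**The search** starts from the empty graph. It moves to a best-scoring DAG among those obtained by adding, deleting or reversing one edge, and stops when no such move increases the score. Ties are broken arbitrarily. This is Algorithm 1 of Qiao et al. [2023] without lagged terms and with exact parameter fits.

### 3.3 The Population Score

Let $\ell_v(A)=\max_{\nu,\beta\ge0}\mathbb E[X_v\log\lambda-\lambda]$ and $G_v(A)=\ell_v(A)-\ell_v(\emptyset)$.

**Lemma 1.** *For fixed $\Delta$, $\hat\ell_v(A)/K\to\ell_v(A)$ in probability. If $A\subset A'$ and $G_v(A)=G_v(A')$, then $\hat\ell_v(A')-\hat\ell_v(A)=O_P(1)$.*

So an addition with no population gain is rejected with probability tending to one.

The score simplifies at both extremes of $\Delta$. A *cluster* is the count vector of one baseline event and all its descendants [Hawkes and Oakes, 1974]. Let $\pi(c)$ be the rate of clusters equal to $c$. Then $X=\sum_c N_c\,c$ with independent $N_c\sim\mathrm{Pois}(\Delta\pi(c))$.

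**Lemma 2.** *Let $P_{v,A}=\{\beta\ge0:\beta^\top m_A\le m_v\}$. As $\Delta\to\infty$,*
$$2G_v(A)\to g_v(A):=\max_{\beta\in P_{v,A}}Q_v(\beta),\qquad Q_v(\beta)=\frac{2\beta^\top C_{Av}-\beta^\top C_{AA}\beta}{m_v}.$$
*As $\Delta\to0$,*
$$\frac{G_v(A)}{\Delta\log(1/\Delta)}\to s_v(A):=\sum_{c:\ c_A\ne0}\pi(c)\,c_v.$$

Limits cannot show that the search stops, since any small positive gain would eventually exceed the penalty. For that we need gains that vanish exactly.

**Lemma 3.** *Let $W$ be closed under taking parents in $\mathcal G$. Suppose every edge leaving $W$ ends at one vertex $y\notin W$. Then for every $\Delta$, every $x\in W$, and every candidate parent set $A\ni y$,*
$$G_x(A)=G_x\big(A\cap(W\cup\{y\})\big).$$

## 4 Consistency

We write *eventually* for "with probability tending to one as $K\to\infty$". We first record that the learning problem is easy, even without faithfulness. The argument follows Park and Raskutti [2015] and Chen et al. [2019].

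**Proposition 1.** *In every model, $\alpha$ is computable from $(m,C)$ in polynomial time. For every $\Delta$, $\mathcal G$ is eventually the unique maximizer of the score.*

The search can nevertheless get every direction wrong.

**Theorem 1.** *Let $\mathcal G$ have edges $r_j\to w$ for $1\le j\le k$ and $w\to u$, with $\alpha_{r_jw}=1/2$. Suppose that either*

*(a) $k\ge2$, $\mu_{r_j}=16/k$, $\mu_w=2$, $\mu_u=5$, $\alpha_{wu}=1/2$, and $\Delta$ is sufficiently large; or*

*(b) $k\ge3$, $\mu_{r_j}=1$, $\mu_w=\mu_u=1/100$, $\alpha_{wu}=3/10$, and $\Delta$ is sufficiently small.*

*Then the distribution is faithful to $\mathcal G$, and the search eventually returns $\mathcal G$ with every edge reversed.*

These strengths lie in the default range $[0.3,0.5]$ of the experiments of Qiao et al. [2023].

We next use this trap as a building block. For $N\ge2$ and $S\subseteq[N]$, let
$$F(S)=\sum_{i\in S}f_i-\sum_{i<j,\ i,j\in S}J_{ij}.$$
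Call $F$ *admissible* if the $f_i$ are odd integers, the $J_{ij}=J_{ji}$ are nonnegative even integers, and $f_1<J_{1N}$. A *greedy run* starts at $S=\emptyset$ and considers $1,\dots,N$ in order, inserting each element that increases $F$. It then repeatedly flips the membership of an element that increases $F$ the most, until no flip increases $F$.

**Theorem 2.** *Given an admissible $F$ and an integer $k\ge1$ in unary, one can compute in polynomial time a model with rational parameters, strengths at most $1/2$, and at most $k+3N^2$ edges, such that the following holds for all sufficiently large $\Delta$.*

*(i) If every greedy run ends at a set containing $1$, the search eventually returns $\mathcal G$.*

*(ii) If every greedy run ends at a set containing $N$, the output eventually contains the reversals of at least $k$ edges of $\mathcal G$.*

The main idea is to attach $N$ traps to one hub. Each trap leaves just enough unexplained variance to make both directions of its hub edge equally good. Weak true edges between the traps break these ties according to $F$. Each trap also has a release move whose gain is so small that it is taken only after the greedy run ends. A released trap unwinds to the true structure, except that trap 1 jams if its hub edge points the wrong way.

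**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Given a model with rational parameters and strengths at most $1/2$, it is PSPACE-hard under polynomial-time Turing reductions to distinguish the following cases.*

- *For all sufficiently large $\Delta$, the search eventually returns $\mathcal G$.*
- *For all sufficiently large $\Delta$, its output eventually reverses at least a $1-\varepsilon$ fraction of the edges of $\mathcal G$.*

Hence, unless P = PSPACE, every polynomial-time sufficient condition for consistency at large bin widths misses some models on which recovery is exact.

The bin widths and sample sizes needed in Theorems 2 and 3 depend on the model, and we claim no polynomial bound on them. These models contain very weak edges. They are identifiable by Proposition 1, but we verify faithfulness only for Theorem 1.

## 5 Conclusion

For instantaneous SHPs, identifiability guarantees that the best graph is correct, but not that hill climbing finds it. From the empty graph the search can reverse every edge, and its large-sample success at large bin widths is PSPACE-hard to decide. This is compatible with good performance on random graphs. A guarantee covering all models requires a different search or starting point, such as one built from Proposition 1. Lagged effects and random restarts remain to be studied.

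## References

- H. Chang and J. Kim. Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706, 2025.
- W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.
- D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 2002.
- D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.
- J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.
- P. Gao, M. Cai, and H. Hara. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098, 2026.
- A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 1974.
- S. Mishra and U. Mitra. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942, 2026.
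- J. D. Nielsen, T. Kočka, and J. M. Peña. On local optima in learning Bayesian networks. *UAI*, 2003.
- S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *JAIR*, 2013.
- C. H. Papadimitriou, A. A. Schäffer, and M. Yannakakis. On the complexity of local search. *STOC*, 1990.
- G. Park and G. Raskutti. Learning large-scale Poisson DAG models based on overdispersion scoring. *NIPS*, 2015.
- J. Qiao, R. Cai, S. Wu, Y. Xiang, K. Zhang, and Z. Hao. Structural Hawkes processes for learning causal structure from discrete-time event sequences. *IJCAI*, 2023.
- J. Qiao, Y. Xiang, Z. Chen, R. Cai, and Z. Hao. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. *AAAI*, 2024.
- A. Reisach, C. Seiler, and S. Weichwald. Beware of the simulated DAG! *NeurIPS*, 2021.
- A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.
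- Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.*, 2023.

# Supplementary Material

Section A proves the lemmas and Proposition 1. Sections B, C and D prove Theorems 1, 2 and 3. We write $g_v(z\mid A)=g_v(A\cup\{z\})-g_v(A)$, and likewise for $G$ and $s$.

## A Properties of the Score

The distribution of $X$ has full support. All its cumulants are finite and proportional to $\Delta$. Poisson size-biasing gives
$$\mathbb E[X_z\psi(X)]=\Delta\sum_c\pi(c)\,c_z\,\mathbb E\psi(X+c).\tag{A.1}$$

**Proof of Lemma 1.** Put $\vartheta=(\nu,\beta)$. By full support, the population objective is strictly concave and tends to $-\infty$ as $\nu\to0$ or $|\vartheta|\to\infty$. It therefore has a unique maximizer $\vartheta^*$, with $\nu^*>0$.

Near $\vartheta^*$ in the orthant, the derivatives of a summand are bounded by polynomials in $X$. The sample gradient at $\vartheta^*$ is $K$ times the population gradient plus $O_P(\sqrt K)$. The population gradient has nonpositive inner product with every feasible direction. The sample Hessian is eventually at most $-2cKI$ throughout a fixed neighborhood, for some $c>0$. On that neighborhood, the sample objective thus exceeds its value at $\vartheta^*$ by at most
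$$O_P(\sqrt K)\,|\vartheta-\vartheta^*|-cK|\vartheta-\vartheta^*|^2\le O_P(1).$$
The left side is eventually negative on the outer boundary, so by concavity the maximum lies inside. The law of large numbers gives the first claim. For the second, uniqueness implies that $A$ and $A'$ have the same population maximizer. ∎

**Proof of Lemma 2.** Rescaling $\lambda$ shows that $\mathbb E\lambda=\Delta m_v$ at the optimum. Hence
$$G_v(A)=\max_{\beta\in P_{v,A}}\mathbb E[X_v\log(1+D)],\qquad D=\frac{\beta^\top(X_A-\Delta m_A)}{\Delta m_v}.$$
As $\Delta\to\infty$, uniformly in $\beta$,
$$\mathbb E[X_vD]=\frac{\beta^\top C_{Av}}{m_v},\quad \mathbb E[X_vD^2]=\frac{\beta^\top C_{AA}\beta}{m_v}+O(\Delta^{-1}),\quad \mathbb E[X_v|D|^3]=O(\Delta^{-1/2}).$$
The inequality $\log(1+D)\le D-D^2/2+D^3/3$ gives the upper bound. For $\beta\in(1-\delta)P_{v,A}$ we have $1+D\ge\delta$, and so $\log(1+D)\ge D-D^2/2-|D|^3/\delta$. Letting $\Delta\to\infty$ and then $\delta\to0$ gives the lower bound.

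Now let $\Delta\to0$. We have $1+D\le1$ when $X_A=0$, and always $1+D\le O(1+|X|)/\Delta$. For a fixed interior $\beta$, there is $\delta>0$ such that $1+D\ge\delta$ always and $1+D\ge\delta/\Delta$ when $X_A\neq0$. Therefore
$$G_v(A)=\log(1/\Delta)\,\mathbb E[X_v\mathbf 1\{X_A\ne0\}]+O(\Delta).$$
By (A.1), the expectation is $\Delta s_v(A)+O(\Delta^2)$. ∎

**Proof of Lemma 3.** Let $\lambda$ be optimal for the smaller parent set, and put $\psi=X_x/\lambda-1$. Optimality gives $\mathbb E\psi=0$ and $\mathbb E[X_y\psi]\le0$. By concavity, it suffices to prove $\mathbb E[X_z\psi]\le0$ for all $z\notin W\cup\{y\}$.

If $z$ is not a descendant of $y$, it has no ancestor in $W$. Every cluster with $c_z>0$ then has $c_x=0$, so $\psi(X+c)\le\psi(X)$. Now (A.1) gives the claim.

If $z$ is a descendant of $y$, then $\psi$ depends only on nondescendants of $z$, and
$$\mathbb E[X_z\psi]=\Delta\mu_z\mathbb E\psi+\sum_{z'}\alpha_{z'z}\mathbb E[X_{z'}\psi].$$
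All parents of $z$ lie outside $W$. Induction along a topological order finishes the proof. ∎

**Proof of Proposition 1.** Let $S$ be closed under taking parents, and let $v\notin S$. By (1), the residual variance of $v$ on $S$ is at least $m_v$, with equality exactly when $\mathrm{Pa}(v)\subseteq S$. In that case the regression coefficients are the $\alpha_{uv}$. Growing $S$ from the empty set recovers $\alpha$.

The population fit of any DAG $H$ is itself a model. By Gibbs' inequality, $H$ maximizes the expected log-likelihood exactly when this fit equals the true distribution. By the previous paragraph, this happens exactly when $H\supseteq\mathcal G$. Lemma 1 shows that other graphs lose order $K$, while proper supergraphs gain $O_P(1)$ and pay at least $\rho_K$. ∎

**A rule for computing $g$.** The unconstrained least-squares value is an upper bound on $g_v(A)$. It is exact when the fit is *feasible*, meaning that its coefficients lie in $P_{v,A}$. If that fit is feasible and has residual $\xi$, then
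$$g_v(z\mid A)\le\frac{\max\{\mathrm{cov}(\xi,z),0\}^2}{m_v\,\mathrm{var}(z\mid A)},\tag{A.2}$$
where $\mathrm{var}(z\mid A)$ is the least-squares residual variance. Indeed, a nonpositive covariance leaves the old fit optimal, and otherwise the right side is the least-squares increment. Equality holds if the enlarged fit is feasible.

## B Proof of Theorem 1

Write $r$ for any root. We first show that the following inequalities force total reversal:
$$\begin{aligned}G_w(u)&>\max\{G_u(w),G_w(r),G_r(w)\},\\ G_r(w)&>\max\{G_w(r\mid u),G_u(r),G_r(u)\}.\end{aligned}\tag{B.1}$$
An edge from a root to a parentless root gains nothing, by independence and Jensen's inequality. A root with parent $w$ gains nothing from further parents, by Lemma 3 with $W=\{r\}$.

The first line of (B.1) therefore makes $u\to w$ the first move. While some root $r$ is isolated, the second line makes an edge $w\to r$ the best addition. All deletions and reversals have negative population gain throughout. At the end, every legal addition has zero population gain. By Lemma 1, the search eventually follows this path and stops.

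**Case (a).** We compute for any roots with $\sum_r m_r=16$ and $m_r\le8$, since Section C needs this generality. Here $m_w=m_u=10$ and
$$C_{rr}=m_r,\quad C_{rw}=\tfrac{m_r}2,\quad C_{ru}=\tfrac{m_r}4,\quad C_{ww}=14,\quad C_{wu}=7,\quad C_{uu}=13.5.$$
All one-parent fits are feasible. With $b_r=m_r/40\le1/5$, they give:

| $g_w(u)$ | $g_u(w)$ | $g_w(r)$ | $g_r(w)$ | $g_u(r)$ | $g_r(u)$ |
|---|---|---|---|---|---|
| $49/135$ | $7/20$ | $b_r$ | $5b_r/7$ | $b_r/4$ | $5b_r/27$ |

For a set $A$ of roots, $g_w(A)$ and $g_u(A)$ are additive. Put $\sigma=\mathrm{var}(w\mid A)=14-10\sum_{r\in A}b_r\ge10$. The fit of $w$ on $A\cup\{u\}$ has weight $2\sigma/(40+\sigma)$ on $u$ and weight $20/(40+\sigma)$ on each root. Its residual variance is $40\sigma/(40+\sigma)$, and it is feasible if $\sigma\ge12$. Thus
$$g_w(u\mid A)\le\frac{\sigma^2}{10(40+\sigma)},\quad\text{with equality if }\sigma\ge12,\tag{B.2}$$
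$$g_w(r\mid A\cup\{u\})\le\frac{1600\,b_r}{(40+\sigma)(40+\sigma-10b_r)}\le\frac{8b_r}{13}\quad\text{if }\sigma\ge12.\tag{B.3}$$
Since $49/135>7/20$ and $5/7>8/13$, Lemma 2 gives (B.1) for large $\Delta$.

**Case (b).** Put $a=1-e^{-0.3}$ and $\tau=1-e^{-0.3-a/2}\in(0.349,0.350)$. A cluster started by a root has $\mathbb E[c_w\mathbf 1\{c_u>0\}]=\tau/2$. Consequently,
$$s_w(u)\ge k\tau/2>0.174k,\qquad s_u(w)=0.15k+0.003,\qquad s_w(r)=0.5,$$
$$s_r(w)=1-e^{-1/2}\in(0.39,0.40),\qquad s_w(r\mid u)=(1-\tau)/2<0.33,$$
$$s_u(r)=0.15,\qquad s_r(u)=1-e^{-a/2}<0.13.$$
For $k\ge3$, Lemma 2 gives (B.1) for small $\Delta$.

**Faithfulness.** It suffices to show that each d-connected pair is dependent for one value of the conditioning variables. Set all conditioned roots to zero. With no further conditioning, the pairs $(r,w)$, $(w,u)$ and $(r,u)$ have positive covariance. Conditioning on $X_u$ multiplies the law of $(X_r,X_w)$ by a positive function of $X_w$, which preserves dependence.

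For two roots with values $x,x'$, condition on $X_w=1$ if $w$ is in the conditioning set, and on $X_u=1$ otherwise. Given the two roots, this event has probability $c_0^{x+x'}(c_1+c_2(x+x'))$ with positive constants. This expression does not factorize. ∎

## C Proof of Theorem 2

### C.1 Construction

There is a hub $h$ and there are branches $B_1,\dots,B_N$. Branch $i$ contains $u_i$, $w_i$, a root $q_i$, and $k_i$ further roots, each denoted by $p$. We take $k_1=k$ and $k_i=1$ for $i\ge2$. Put
$$\gamma_1=\tfrac12,\qquad\gamma_i=\frac1{100i^2}\ \ (i\ge2),\qquad m_h=\frac{270}7\sum_i\gamma_i^2,\qquad\theta_i=\frac{10\gamma_i^2}{m_h}.$$
Then $\sum_i\theta_i=7/27$, $\theta_1>1/4$, and $\theta_i<10^{-5}$ for $i\ge2$. The other means are $m_{q_i}=8$, $m_p=8/k_i$, and $m_{w_i}=m_{u_i}=10$.

Encode $F$ in symmetric matrices $M$ and $E$ by
$$R=-\tfrac{27}{20}F([N]),\quad M_{ii}=\theta_iR-f_i,\quad M_{ij}=\tfrac12J_{ij}\ (i\ne j),\quad E_{ij}=\frac{M_{ij}}{\gamma_i\gamma_j}.$$
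The entries of $M$ sum to $\frac7{27}R-F([N])=R$.

For a small $t>0$, let $\kappa_1=3t^2$, $\kappa_N=2t^2$, and $\kappa_i=t^2$ otherwise. The true edges are:

| Edge | Strength |
|---|---|
| each root of $B_i\to w_i$ | $1/2$ |
| $w_i\to u_i$ | $\frac12-\frac27\kappa_i+\frac1{14}t^3E_{ii}$ |
| $q_i\to u_i$ | $\kappa_i$ |
| $u_i\to h$ | $\gamma_i$ |
| *cross edge* $u_i\to u_j$, for $i<j$ with $J_{ij}>0$ | $a_{ij}=\frac2{27}t^3E_{ij}$ |

Set $\mu=m-\alpha^\top m$. Then $\mu_{w_i}=2$, $\mu_{u_i}=5+O(t^2)$ and $\mu_h>4$. For small $t$ this is a model with the required bounds on strengths and edges. At $t=0$, the branches are independent instances of the model computed in case (a) of Section B.

**Conventions.** Let $Z=N+k+\max|f_i|+\max J_{ij}$. In this section, $O(\cdot)$ hides factors bounded by a fixed polynomial in $Z$. At $t=0$ all directed paths have length at most three. So by (1), the means and the eigenvalues of $C$ lie between an inverse polynomial and a polynomial in $Z$, and $C^t=C^0+O(t^2)$. Every strict inequality at $t=0$ used below has an inverse-polynomial margin. We may therefore take $t=Z^{-c}$ for a large absolute constant $c$, and the construction takes polynomial time.

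The *gain* of a move is its change in $\sum_vg_v(\mathrm{Pa}_H(v))$. Fix $t$ and take $\Delta$ large. By Lemmas 1 and 2, $2/K$ times the score change of every move is eventually within $t^9$ of its gain. All comparisons of gains below have larger margins. Deletions never have positive gain, so we need to consider them only when the search may stop.

### C.2 Gains at $t=0$

We drop the branch index when it is clear.

**(F1)** A parent uncorrelated with $v$ adds nothing to $g_v$. Since $C\ge0$ entrywise, setting its coefficient to zero cannot decrease $Q_v$. This covers parents from another branch and edges between roots.

**(F2)** A root with parent $w$ gains nothing from other parents. A vertex of $B_i\setminus\{u_i\}$ with parent $u_i$ gains nothing from parents outside $B_i$. Both statements follow from Lemma 3. They also hold for $G$ at every $t$ and $\Delta$, except for the first statement applied to $q_i$.

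**(F3)** By least squares, $g_h(A)$ is at most a sum over the branches that $A$ meets. The summand is $1.35\theta_i$ if $u_i\in A$, and $0.35\theta_i$ otherwise. If $A$ contains $u_i$ for every branch it meets, equality holds, with weights $\gamma_i$ on those $u_i$. The hub's parent set has this form in every graph visited.

**(F4)** We have $C_{hh}=1.35m_h$. For $A\subseteq B_i\setminus\{u\}$ and $\sigma=\mathrm{var}(u\mid A)$, (A.2) gives
$$g_u(h\mid A)\le\frac{\gamma^2\sigma^2}{10\,(C_{hh}-\gamma^2(13.5-\sigma))}\le1.35\theta.$$
Equality holds for $A=\emptyset$, with weight $10\gamma/m_h$. If $w\in A$, then $\sigma=10$ and the bound is at most $0.8\theta$.

The fit on $\{w,h\}$ has weights $\beta_h=10\gamma/(C_{hh}-3.5\gamma^2)$ and $\beta_w=(1-\gamma\beta_h)/2$. It is feasible and its residual is uncorrelated with the roots. So once $w$ is a parent of $u$, roots add nothing, with or without $h$.

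**(F5)** For $z\in B_i\setminus\{u\}$, (A.2) gives
$$g_u(z\mid h)\le\frac{(1-\theta)^2C_{zu}^2}{10\,(C_{zz}-\theta C_{zu}^2/13.5)}\le g_u(z).$$
In particular, $g_{u_1}(q_1\mid h)<0.03<1/27=g_{q_1}(u_1)$.

**(F6)** Suppose $x\in B_i$ has a feasible fit on $A\subset B_i$. Since $\mathrm{var}(h\mid A)\ge m_h$, (A.2) and Cauchy–Schwarz give $g_x(h\mid A)\le1.35\theta_iC_{xx}/m_x<2\theta_i$.

**(F7)** Suppose a DAG contains $r\to w_i\to u_i\to h$ for every root $r\in B_i$, and the hub's parent set is as in (F3). Then deleting or reversing any of these edges has negative gain, whatever other edges are present. By (F1)–(F4) and (B.2), the three kinds of deletion lose at least $b_r$, $1/4$ and $\theta_i$. The opposite edges recover at most $5b_r/7$, $1/5$ and $0.8\theta_i$.

### C.3 Unwinding a Branch

Suppose all hub edges are present in some direction and there are no edges between branches. We distinguish five stages of a branch. In stages 0–3 every $p$ has parent $w$. In stage 4 each edge between $p$ and $w$ may point either way. The listed gains are at $t=0$, with hub edge $u\to h$.

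| Stage | Edges among $q,w,u$ | Next move | Gain |
|---|---|---|---|
| 0 | $u\to w,\ w\to q$ | add $u\to q$ | $0$ |
| 1 | $u\to w,\ w\to q,\ u\to q$ | reverse $w\to q$ | $\frac{31}{65}-\frac{49}{135}+\frac1{27}-\frac17>0.008$ |
| 2 | $u\to w,\ q\to w,\ u\to q$ | reverse $u\to q$ | $\frac1{20}-\frac1{27}>0.012$ |
| 3 | $u\to w,\ q\to w,\ q\to u$ | reverse $u\to w$ | $\frac3{10}-\frac{18}{65}>0.023$ |
| 4 | $w\to u,\ q\to w,\ q\to u$ | reverse some $w\to p$ | $2b_p/7$ |

Call a branch *locked* in stage 0. Call it *open* in stage 4 when its hub edge and all its root edges point correctly. Call branch 1 *jammed* in stage 2 with hub edge $h\to u_1$. A graph is *quiet* if it consists of the hub edges and branches in these three conditions.

**Claim.** *At $t=0$, no move from a quiet graph has positive gain. If one locked branch is advanced to stage 1, the search next makes it open. The exception is branch 1 with hub edge $h\to u_1$, which becomes jammed.*

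*Proof.* By (F1) and (F3), branches can be considered separately.

First let the hub edge be $u\to h$. Every legal addition has zero gain by (F1)–(F4), and reversing the hub edge has nonpositive gain. The other unlisted reversals behave as follows.

- Reversing $w\to p$ in stages 0–3, or $w\to q$ in stage 0, loses by (B.3).
- Reversing $u\to w$ in stage 0 or 1 gains $7/20-49/135<0$.
- A cycle results from reversing $u\to q$ in stage 1, $u\to w$ in stage 2, $q\to w$ in stage 3, or $q\to u$ in stage 4.
- Reversing $q\to w$ in stage 2, or $q\to u$ in stage 3, undoes the previous move.
- In stage 4, reversing $w\to u$ gains at most $18/65-3/10<0$. Reversing a correct root edge gains $-2b_r/7$.

So the search follows the table.

Now let the hub edge be $h\to u$. In stages 0–2, all legal additions and the reversal of the hub edge have zero gain. By (F5), no reversal within the branch gains more than before. The move from stage 1 is unaffected. For branch 1, the move from stage 2 has negative gain by (F5), so it jams.

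For $i\ge2$, (F3) and (F6) show that the hub changes each gain within the branch by less than $10^{-4}$. Each move on an edge between the hub and the branch also gains less than $10^{-4}$. The search therefore follows the table until both root edges are correct.

At that point, reversing $h\to u$ gains at least $(1.35-0.8)\theta=0.55\theta$. An addition into $h$ gains at most $0.35\theta$. By (A.2), adding $h\to w$ gains at most $0.25\theta$, and adding $h\to r$ for a root gains at most $0.05\theta$. No other move has positive gain. So the hub edge is reversed and the branch is open. ∎

In a quiet graph, the only legal reversals with zero gain at $t=0$ are the hub edges of locked or jammed branches. We call these moves *flips*.

### C.4 The Small Gains

Let $\beta^0$ maximize $Q^0_v$ over $P_{v,A}$, a set that does not depend on $t$. The function $Q_v^0$ is strongly concave, and $Q_v^t-Q_v^0$ is $O(t^2)$-Lipschitz on this set. Hence
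$$g^t_v(A)=Q^t_v(\beta^0)+O(t^4).\tag{C.1}$$

**Flips.** The variable $\xi_i=q_i-\frac27w_i$ is uncorrelated with $w_i$ and has variance $48/7$. So the covariance matrix of $U=(u_1,\dots,u_N)$ satisfies
$$C_{UU}=13.5I+t^3E+O(t^4),\qquad C_{Uh}=C_{UU}\gamma,\qquad C_{hh}=m_h+\gamma^\top C_{UU}\gamma.$$
Put $R_i=\sum_jM_{ij}$. Inserting the maximizers from (F3) and (F4) into (C.1) gives
$$g_h(u_S)=1.35\sum_{i\in S}\theta_i+\frac{t^3}{m_h}\Big(2\sum_{i\in S}R_i-\sum_{i,j\in S}M_{ij}\Big)+O(t^4),$$
$$g_{u_i}(h)=1.35\theta_i+\frac{t^3}{m_h}(2R_i-\theta_iR)+O(t^4).$$
For $i\notin S$, it follows that
$$g_h(u_i\mid u_S)-g_{u_i}(h)=\frac{t^3}{m_h}\big(F(S\cup\{i\})-F(S)\big)+O(t^4).\tag{C.2}$$
From now on $S=\{i:u_i\to h\}$. A flip gains $t^3/m_h$ times its change in $F$, up to $O(t^4)$. That change is odd and hence nonzero.

**Releases.** In a locked branch, $q_i$ has residual $\xi_i$. We have $\mathrm{cov}(\xi_i,u_i)=48\kappa_i/7$ and $\mathrm{var}(u_i\mid w_i)=10+O(t^4)$. The enlarged fit is feasible, so the *release* $u_i\to q_i$ gains
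$$\tfrac1{80}(48\kappa_i/7)^2+O(t^8).\tag{C.3}$$
This has order $t^4$. Also $\mathrm{cov}(\xi_i,h)=48\gamma_i\kappa_i/7+O(t^5)$ and $\mathrm{var}(h\mid w_i)\ge m_h>38\gamma_i^2$. Thus adding $h\to q_i$ gains less than a third of (C.3).

**Other additions.** Every other legal addition to a quiet graph gains $O(t^6)$. To check this, note that the current least-squares fits are feasible for small $t$, so (A.2) applies.

- Between branches, the residual covariance is at most $O(t^3)$.
- An edge into $h$ must start in a branch indexed by $S$. The variable $h-\sum_{i\in S}\gamma_iu_i$ has covariance $O(t^3)$ with every vertex of those branches.
- Within an open branch, the residual covariance is zero.
- The remaining additions have zero gain by (F2).

### C.5 The Run

**Building the traps.** The first $N$ moves add the edges $u_i\to w_i$. At $t=0$ each gains $49/135$, while every competitor gains at most $7/20$.

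Call the edges $w_i\to r$ and the hub edges, in either direction, *planned*. At $t=0$ they gain $5b_r/7$ and $1.35\theta_i$. While a planned edge is missing, the other moves compare as follows.

- An unplanned addition at an isolated root $r$ gains at most $8b_r/13$. This uses Section B, (F1), (F5), the bound $g_r(h)\le g_r(u)$ from (F2), and the bound $\theta_ib_r/4$ for $r\to h$.
- If the hub edge of branch $i$ is missing, any other edge from $B_i$ into $h$ gains at most $0.35\theta_i$.
- All other additions gain zero, and all reversals have nonpositive gain.

So the search adds exactly the planned edges. Since the $\theta_i$ decrease, the hub edges appear in the order $1,\dots,N$. By (C.2), their directions follow the insertion phase of a greedy run. All branches are now locked.

**Computing and releasing.** In a quiet graph, Section C.4 gives the following rule. If some flip increases $F$, the search takes one with the largest increase. Otherwise it releases a locked branch with the largest $\kappa_i$, if there is one. That branch then evolves as in the Claim, and the graph is quiet again.

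The search therefore completes a greedy run and then releases branch 1. Only finitely many flips separate consecutive releases.

In case (i), $1\in S$, so branch 1 opens. Every other branch is later released and opens.

In case (ii), $N\in S$. Since $f_1<J_{1N}$ and $S$ is a local maximum, $1\notin S$. Branch 1 jams and $S$ is unchanged. Branch $N$ is released next and opens. From then on $N$ stays in $S$, so flipping $1$ always decreases $F$. All remaining branches open.

### C.6 The End of the Run

**Case (i).** The current graph is $\mathcal G$ without its cross edges. We show that, while it equals $\mathcal G$ minus a nonempty set of cross edges, the best move adds one of them.

Every vertex other than the $u_j$ has its true parents, and its residual is its innovation. The least-squares coefficients of $u_j$ differ from the true ones by $O(t^6)$, so they are feasible. Up to terms with coefficients $O(t^6)$, its residual is
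$$e_{u_j}+\sum_{i:\ u_i\to u_j\text{ missing}}a_{ij}u_i.$$
For a missing edge $u_i\to u_j$, (A.2) gives the following gains, up to $O(t^8)$.

- Adding $u_i\to u_j$ gains $1.35a_{ij}^2$.
- Adding $z\to u_j$ with $z\in B_i\setminus\{u_i\}$ gains at most $0.35a_{ij}^2$.
- Adding $u_j\to x$ with $x\in B_i$ gains at most $m_x\tau_x^2a_{ij}^2/13.5\le\frac{20}{27}a_{ij}^2$. Here $\tau_x\in\{1,\frac12,\frac14\}$ is the total effect of $x$ on $u_i$ at $t=0$.

Every other legal addition has residual covariance $O(t^6)$ and gains $O(t^{12})$. Reversing a present cross edge gains at most $(\frac{20}{27}-1.35)a_{ij}^2+O(t^8)<0$. Reversing $q_i\to u_i$ creates a cycle, and the other reversals lose by (F7).

The search thus reaches $\mathcal G$. It stops there by Proposition 1.

**Case (ii).** Define the *core* to be the edges of the jammed branch, the edge $h\to u_1$, and all edges $r\to w_i\to u_i\to h$ for $i\ge2$. Let $\mathcal H$ be the set of DAGs that contain the core and give the vertices of $B_1\setminus\{u_1\}$ no other parents. The search has reached $\mathcal H$, and we show that it cannot leave.

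In these graphs, $B_1$ is downstream of all other vertices. So every edge touching $B_1\setminus\{u_1\}$ is a core edge. A legal addition into this set has exactly zero population gain by Lemma 3, and Lemma 1 shows that it is eventually rejected. It remains to consider deleting or reversing a core edge.

For branches $i\ge2$, both moves lose by (F7). Deleting any other core edge loses at $t=0$, because its coefficient in the unique maximizer is positive. Extra parents of $u_1$ are useless at $t=0$ by (F1), so legal reversals within $B_1$ lose as in Section C.3.

Finally, consider reversing $h\to u_1$. By (F1) and (F3), extra parents do not change the maximizers at $t=0$ for $h$ or $u_1$, before or after the move. Hence (C.1) gives the same expression as (C.2). The gain is at most $t^3(f_1-J_{1N})/m_h+O(t^4)<0$.

The output therefore lies in $\mathcal H$ and contains all $k$ reversed edges $w_1\to p$. ∎

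## D Proof of Theorem 3

We use the following result [Papadimitriou et al., 1990; Schäffer and Yannakakis, 1991]. *Given a graph with nonnegative integer weights and a cut $x^0\in\{0,1\}^n$, it is PSPACE-hard to compute a locally maximal cut reachable from $x^0$ by strictly improving single-vertex flips.*

Let $\mathrm{cut}(x)$ be the cut weight, and set
$$\Phi(x)=(4n+4)\,\mathrm{cut}(x)+\sum_{j=1}^n(2j-1)x_j.$$
Different flips change $\Phi$ by different amounts. A flip that improves the cut gains at least $2n+5$, and any other flip gains at most $2n-1$. Steepest ascent of $\Phi$ from $x^0$ therefore follows a unique cut-improving path until it first reaches a locally maximal cut $x^*$. It suffices to determine each bit $x^*_a$.

Choose an odd $L>2n+5$ exceeding the absolute change of $\Phi$ under any flip, and put $D=10L(n+2)$. Use $N=n+6$ binary variables in the order
$$v,\quad s,\quad z=(x_1,\dots,x_n,y,y'),\quad s',\quad o.$$
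With $z^0=(x^0,1,0)$, define
$$\begin{aligned}F={}&\Phi(x)-(2n+3)y+(2n+1)y'+Lo\,(1-2x_a-2y-2y')+v(1-2o)\\&+2L(1-s')\sum_{j:\,z_j^0=1}z_j-2Ls\sum_{j:\,z_j^0=0}z_j+s(1-Ds')+(2D+1)s'.\end{aligned}$$
All linear coefficients are odd, and all quadratic coefficients are even and nonpositive. Also $f_1=1<2=J_{1N}$, so $F$ is admissible.

The insertion phase sets $v=s=s'=1$, $z=z^0$ and $o=0$. The best flip then sets $s=0$, with gain $D-1$. Neither $s$ nor $s'$ can change again, so the second line of $F$ is constant from then on.

While $y=1$, switching on $o$ loses. The run follows the ascent of $\Phi$ to $x^*$ and then sets $y=0$, with gain $2n+3$. There are two cases.

- If $x_a^*=1$, the next flip sets $y'=1$, with gain $2n+1$. Afterwards $o$ stays off and $y'$ stays on. Hence $v=1$ at the end, and Theorem 2(i) applies.
- If $x_a^*=0$, the next flip sets $o=1$, with gain $L-2>2n+1$. Switching on $x_a$, $y$ or $y'$ now loses, so $o$ stays on. Theorem 2(ii) applies.

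Take $k=\lceil3N^2/\varepsilon\rceil$. In the second case, the fraction of true edges reversed is at least $k/(k+3N^2)\ge1-\varepsilon$. Thus $n$ queries to the problem in Theorem 3, each satisfying its promise, determine $x^*$. ∎
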